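# Directed Brain Connectivity from Uncalibrated Group Data: An Exact Criterion for Generic Identifiability of Linear Networks, with False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

Group connectivity methods based on the PC algorithm are unaffected by the unknown scale of each region's fMRI signal, but they exclude feedback and leave many directions open. Methods that obtain directions from changes in variance need a scale common to all recordings. Here we determine when both restrictions can be dropped. The subjects share a linear network on $p$ regions, whose feedback loops have gains below one in absolute value. The regions receive uncorrelated inputs, whose powers vary across subjects with a joint density. Every region of every subject has its own unknown measurement gain. For every connected directed graph with generic weights, we prove that the correlation matrices of $(p-1)^2+1$ subjects almost surely determine the graph if and only if it has no *loose source*. This is a parentless region that emits a bridge, or a directed cycle that has no outside parent and whose regions are linked only through its arcs. For lag-free connections, the result also covers unknown hemodynamic filters. For independent Gaussian observations, we give a procedure that controls the false discovery rate of directed connections in finite samples and, under the conditions above, asymptotically finds them all. We do not give a polynomial-time implementation.

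## 1. Introduction

A connectivity study aims to say which brain regions act directly on which others, and how many of the reported connections may be wrong. Two features of functional MRI make this difficult. Brain networks contain feedback. In addition, each region is seen through a hemodynamic response that differs between regions and between people, so neither the amplitude nor the timing of a signal can be taken at face value [1, 2].

Liu, Li, Wang, and McKeown [3] approached the problem through partial correlations, which do not depend on amplitudes. Building on [4], they combined the PC algorithm [5] with false discovery rate (FDR) control, *a priori* knowledge, and a mixed-effect model for a group. Their guarantees are asymptotic, assume a faithful directed acyclic graph (DAG), and concern its undirected skeleton. Later work on error control [6, 7] also treats directions, but only those that conditional independence reveals.

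In [3], the variation of correlations between subjects is an error term. A small example shows that it carries information. Let region 1 drive region 2 with weight $B_{21}$, and let both drive region 3, with weights $B_{31}$ and $B_{32}$. For generic weights there is no conditional independence, so the PC algorithm orients nothing. Yet whatever a subject's input powers and gains may be, that subject's correlations satisfy

$$\frac{\rho_{13}-\rho_{12}\rho_{23}}{\rho_{12}\,(\rho_{23}-\rho_{12}\rho_{13})}=\frac{B_{31}}{B_{21}B_{32}}. \tag{1}$$

The correlation matrices of the group therefore lie on a surface that depends on the directions. We ask when such a surface determines the network.

This paper answers the question for every connected directed graph with generic weights, cyclic or not. There are exactly two obstructions, and both can be read from the graph. Without them, all directions are determined, and so are all weights up to a choice of units. The true network is compared with rivals on arbitrary graphs, including rivals with nongeneric or unfaithful weights. We then use this result to obtain a group procedure for directed connections that has finite-sample FDR control and asymptotically full power.

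The closest earlier results concern joint diagonalization. Covariance matrices that share a mixing matrix, and whose source powers vary enough, determine that matrix [8, 9]. The backShift method [10] uses this to learn cyclic networks, and we adopt its condition on loop gains. These results require the same sensor gains in every recording, so they do not survive standardization of each subject's signals. Methods based on non-Gaussianity [11] tolerate unknown gains, but do not apply to Gaussian signals or to region-specific filters. Recent methods for heterogeneous groups [12, 13] assume acyclicity. Hemodynamics are usually handled through a minimum-phase assumption [14], a parametric model [15], or a known response [16].

What distinguishes the present setting is that every observed matrix has its own unknown gains, so no recording can calibrate another. We know of no earlier identifiability theorem for this setting.

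## 2. Materials and Methods

*2.1. Preliminaries.* Let $G$ be a directed graph on $p\ge2$ nodes, without self-loops. An arc $a\to b$ has a real weight $B_{ba}\ne0$, and all other entries of $B$ are zero. We assume that $M=I-B$ is invertible. In subject $i$, the activity $x$ and the measurement $y$ satisfy

$$x=Bx+\varepsilon,\qquad y=H_ix .$$

The input $\varepsilon$ has a positive diagonal covariance matrix $V_i$, and $H_i$ is an invertible diagonal matrix. The covariance matrix of $y$ is

$$\Sigma_i=H_iM^{-1}V_iM^{-\mathsf T}H_i,\qquad i=1,\dots,m. \tag{2}$$

The gains $H_i$ are unrestricted and may depend on $V_i$. In particular, the $\Sigma_i$ may be correlation matrices.

The *gain* of a directed cycle is the product of its weights. An *explanation* of $\Sigma_1,\dots,\Sigma_m$ is a weight matrix $B'$, on any graph, that satisfies (2) for some $H_i',V_i'$ and whose cycle gains are at most one in absolute value. Some such convention is needed, since solving the equations along a cycle for different variables reverses the cycle and inverts its gain [10, 11].

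Call a matrix *connected* if the bipartite graph of its nonzero entries is connected. The inverse of a connected invertible matrix is connected. We use the classical uniqueness argument for joint diagonalization [8, 9] in the following form.

**Proposition 1.** *Let $T$ be invertible and connected, and let $TVT^{\mathsf T}$ be diagonal for a positive diagonal $V$. If $W$ and $TWT^{\mathsf T}$ are diagonal, then $W$ is a multiple of $V$.*

Indeed, call the two products $V'$ and $W'$. Then $TWV^{-1}=W'V'^{-1}T$, so $W_l/V_l=W'_k/V'_k$ whenever $T_{kl}\ne0$.

### 2.2. Identification of the Directed Network

*2.2.1. Loose Sources.* The *skeleton* of $G$ is the underlying simple undirected graph. Connectedness of $G$ refers to its skeleton, and a *bridge* is a skeleton edge whose removal disconnects it. A *loose source* is either of the following.

- **(L1)** A node that has no parent and is an endpoint of a bridge.
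- **(L2)** A directed cycle on $n\ge2$ nodes, each having exactly one parent, such that deleting the arcs of the cycle leaves $n$ connected components.

A node is *anchored* if it does not belong to a loose source and cannot be reached from one along a path of bridges. If there is no loose source, every node is anchored.

*2.2.2. The Identifiability Theorem.* We make four assumptions.

- **(A1)** $G$ is connected.
- **(A2)** Every cycle gain is less than one in absolute value.
- **(A3)** The weights are generic: they avoid a proper algebraic subset that depends only on $G$.
- **(A4)** The diagonal entries of $V_1,\dots,V_m$ have a joint density.

Assumption (A2) is vacuous for DAGs. Assumption (A4) does not require independence or a particular distribution, and the variation between subjects may be arbitrarily small.

**Theorem 2.** *Assume model (2) and (A1)–(A4).*

*(a) Let $m\ge(p-1)^2+1$. With probability one, for every explanation $B'$ there are nonzero numbers $g_1,\dots,g_p$ such that*

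$$B'_{ka}=g_kB_{ka}/g_a\qquad\text{for every anchored node }k\text{ and every node }a. \tag{3}$$

*In particular, every explanation gives each anchored node its true parents.*

*(b) If $G$ has a loose source, then for every $m$, with probability one, some explanation omits an arc of $G$.*

*Hence $(p-1)^2+1$ subjects determine the directed graph if and only if it has no loose source.*

The factors in (3) cannot be removed, since they only change the units of $x$. Part (a) is proved in Appendix A and part (b) in Appendix B.

*2.2.3. Hemodynamic Filters and Noise.* Suppose that connections have no time lag, as for the connections learned in [3]. Let the inputs be mutually uncorrelated stationary processes, and let each region be observed through an unknown filter. At a frequency where the filters do not vanish, the cross-spectrum is $HSH^*$, where $S=M^{-1}VM^{-\mathsf T}$ is real and $H$ is complex and diagonal.

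If $HSH^*=H'S'H'^*$ with $S'$ real, then the entries $g_a$ of $H'^{-1}H$ have $g_a\bar g_b$ real whenever $S_{ab}\ne0$. Since $S$ is almost surely connected, $g$ is real up to a common phase. Theorem 2 therefore holds with $i$ indexing pairs of a subject and a frequency. It applies even to one subject, if the input spectra at $(p-1)^2+1$ frequencies satisfy (A4).

Connections with lags are covered at frequency zero, where $B_{ba}$ is the integral of the coupling kernel and $i$ indexes subjects. Measurement noise is covered if each regional signal is recorded twice, with noises uncorrelated with each other and with the signals. The cross-covariance of the two recordings is then given by (2).

### 2.3. FDR-Controlled Group Inference with A Priori Knowledge

*2.3.1. The Procedure.* Let the subjects be independent, and let subject $i$ supply $2N$ independent centered Gaussian vectors with covariance $\Sigma_i$, where $N\ge p$. As in [3], prior knowledge enters through disjoint sets $E_{\rm must}$ and $E_{\rm test}$, which here consist of arcs. For an arc $e$, let $\mathcal N_e$ be the set of $m$-tuples of covariance matrices that have an explanation without $e$. Algorithm 1 combines the split likelihood ratio of [17] with the e-BH rule of [18].

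> **Algorithm 1: FDR control for directed group connectivity.**
>
> **Input:** the data, $E_{\rm must}$, $E_{\rm test}$, and a level $q$.
>
> 1. Split each subject's observations in half. Let $\mathcal L$ be the likelihood of the first halves, and let $\tilde\Sigma$ be the tuple of second-moment matrices of the second halves.
> 2. For each $e\in E_{\rm test}$, compute $W_e=\mathcal L(\tilde\Sigma)/\sup_{\mathcal N_e}\mathcal L$.
> 3. Let $R$ be the largest $r$ such that at least $r$ arcs have $W_e\ge|E_{\rm test}|/(qr)$, or zero if there is none.
> 4. Let $E_{\rm found}$ consist of the $R$ arcs with the largest $W_e$.
>
> **Output:** $E_{\rm must}\cup E_{\rm found}$.

*2.3.2. Performance.* A reported arc counts as false if it is absent from $G$, even when its reverse is present.

**Theorem 3.** *Assume model (2) with Gaussian sampling as above.*

*(a) If the cycle gains are at most one in absolute value, then for all $m$, all $N\ge p$, and any fixed $E_{\rm must}$ and $E_{\rm test}$, the FDR of $E_{\rm found}$ is at most $q$.*

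*(b) Assume also (A1)–(A4) and $m\ge(p-1)^2+1$. As $N\to\infty$, the probability tends to one that $E_{\rm found}$ contains every true arc of $E_{\rm test}$ that points to an anchored node.*

Part (a) follows from [17, 18]. It needs neither faithfulness nor correct prior knowledge. The new content is part (b), which requires the truth to lie outside the *closure* of $\mathcal N_e$, although the rivals' weights, input powers, and measurement gains are unbounded.

*2.3.3. Computational Complexity.* Step 2 is a nonconvex optimization, for which we have no polynomial bound. Replacing the supremum by any upper bound preserves Theorem 3(a). Replacing it by a local maximum need not.

## 3. Examples

The following are consequences of Theorem 2 under (A1)–(A4). We report no simulations or data analysis.

*3.1. Acyclic Networks.* Every DAG without a bridge is identified. This includes the complete DAG, for which conditional independence cannot distinguish any of the $p!$ orderings. An oriented tree always has a loose source.

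*3.2. Recurrent Networks.* A strongly connected graph has a loose source only if it is a single directed cycle. Every other strongly connected graph is identified, including those in which all connections are reciprocal.

*3.3. A Bilateral Motor Network.* The application in [3] has twelve regions, with homologous regions assumed to be connected. Suppose that these six connections are reciprocal and that none is a bridge. Every region then has a parent, which excludes (L1). A cycle as in (L2) would have to be a homologous pair joined by a bridge. Hence 122 subjects suffice to identify the network, whatever its other connections are.

## 4. Discussion

Unknown gains add $p$ nuisance parameters for each subject, as many as the input powers that supply the information. One might expect them to cancel the benefit of having a group. Theorem 2 shows that, for generic weights, they obscure directions only at loose sources and along the bridges attached to them. Elsewhere, variation between subjects determines directions and feedback from scale-free statistics alone.

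The result has limits. The recordings analyzed together must share their weights up to a change of units. The inputs must be uncorrelated, which excludes hidden common drivers. We do not claim that $(p-1)^2+1$ is the smallest sufficient number of subjects, and we do not bound the recording length needed for a given power. An efficient algorithm, and an extension to lagged connections at nonzero frequencies, remain open.

## Appendices

## A. Proof of Theorems

We use the following notation and terms.

- Diagonal matrices are identified with vectors, $e_a$ is a coordinate vector, and $D_g=\operatorname{diag}(g)$.
- For an invertible $M'$, put $T(g)=M'D_gM^{-1}$. Let $\mathcal V(M')$ be the set of positive $V$ such that $T(g)VT(g)^{\mathsf T}$ is diagonal for some $g$ with nonzero entries. This set is unchanged by rescaling the rows or columns of $M'$. If $B'$ is an explanation, every $V_i$ lies in $\mathcal V(I-B')$.
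- A *matching* of a square matrix is a choice of nonzero entries, one in each row and column. Its weight is the absolute value of their product. An invertible matrix is *admissible* if its diagonal is a heaviest matching. Explanations give admissible matrices, and (A2) says that the diagonal is the unique heaviest matching of $M$.
- A pair $(P,P')$ of invertible $n\times n$ matrices, with $n\ge2$ and $P$ connected, is *flexible* if the following holds on a nonempty open cone of vectors $g$ with nonzero entries. The matrix $T=P'D_gP^{-1}$ is connected, and $TV(g)T^{\mathsf T}$ is diagonal for a positive analytic $V(g)$. Moreover, $V(g)$ depends only on the ratios of $g$, and the map from ratios of $g$ to ratios of $V$ is a local diffeomorphism.

If $TVT^{\mathsf T}=V'$, then $T^{-\mathsf T}=V'^{-1}TV$ has the same zero pattern as $T$. So if $(P,P')$ is flexible, the *dual pair* $(P^{-\mathsf T},P'^{-\mathsf T})$ is flexible, with $g$ and $V$ inverted.

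We also use these standard facts about semialgebraic sets [19]. They admit semialgebraic choice functions. A semialgebraic function on an open set is analytic on a dense open subset. The dimension of a family is at most that of its base plus that of its largest fiber. A point in the closure of a set is the limit of a semialgebraic curve in it, and such curves have Puiseux expansions.

The first lemma splits any rival into flexible pieces arranged along a tree.

**Lemma A.1.** *Assume (A1), and let $\mathcal V(M')$ have nonempty interior. After permuting the rows and rescaling the columns of $M'$, there are a partition of the nodes into blocks and an invertible matrix $F$, with rows $f_k$ satisfying $f_k(k)=1$, such that each block $J$ has the following properties.*

1. *The nodes split into sets $A_i$, $i\in J$, with $i\in A_i$ and $f_i$ supported in $A_i$. In each of $M$ and $M'$, every row outside $J$ is supported in a single $A_i$, and exactly $|A_i|-1$ of these rows are supported in $A_i$.*
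2. *The rows $J$ of $M$ and $M'$ are $PF_J$ and $P'F_J$, where $F_J$ denotes the rows $J$ of $F$, $P=M_{JJ}$, and $P,P'$ are invertible.*
3. *If $|J|\ge2$, then $(P,P')$ is flexible.*

*Proof.* On a small open ball in $\mathcal V(M')$, choose $g=g(V)$ analytically, with $g_1=1$. Shrink the ball so that $g$ has constant rank $\gamma$ and $T(g(V))$ has a constant zero pattern. After permuting the rows of $M'$, this matrix is block diagonal with $c$ connected blocks. By Proposition 1, each fiber of $g$ lies in a linear space of dimension $c$. Thus $\gamma\ge p-c$.

Rescale the columns of $M'$ so that $g=(1,\dots,1)$ at one point of the ball. For a block $J$, let $E_J$ be the span of the rows $J$ of $M$. Since $M'D_g=T(g)M$, the rows $J$ of $M'D_g$ span $E_J$ for every $g=g(V)$. Consequently $E_JD_g=E_J$.

The diagonal matrices that preserve every $E_J$ form an algebra containing the identity. They are therefore exactly those that are constant on the parts of some partition $C_1,\dots,C_d$ of the nodes. It follows that

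$$\gamma\le d-1,\qquad E_J=\bigoplus_l\,(E_J\cap\mathbb R^{C_l}).$$

Join block $J$ to part $C_l$ by $\dim(E_J\cap\mathbb R^{C_l})$ edges. This multigraph has $p$ edges and $c+d$ vertices. It is connected because $M$ is. Hence

$$p\ge c+d-1\ge c+\gamma\ge p. \tag{A.1}$$

So the multigraph is a tree, and $\gamma=d-1$.

Deleting the vertex $J$ leaves $|J|$ subtrees. Let the sets $A_i$ be the unions of the parts in these subtrees. The edges at $J$ give a basis $(f_i)$ of $E_J$, with $f_i$ supported in a single part inside $A_i$. The space of every other block is supported in a single $A_i$. The rows outside $J$, together with the $f_i$, form a basis of $\mathbb R^p$, which gives the count in (1).

Since $M_{kk}=1$, a row $k\notin J$ of $M$ is supported in the set that contains $k$. Each $A_i$ therefore contains exactly one node of $J$, which we use as its label. Since $M_{ii}=1$, we have $f_i(i)\ne0$, and we normalize this entry to one. This proves (1) and (2). The matrix $P$ is connected, since otherwise $M$ would not be.

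Finally, $g$ is constant on the support of each $f_i$, so block $J$ of $T(g)$ is $P'D_{g_J}P^{-1}$. The nodes of $J$ lie in different parts and $\gamma=d-1$, so the ratios of $g_J$ fill an open set. By Proposition 1, $V_J$ spans the kernel of a linear system with coefficients polynomial in $g_J$. Its ratios are thus analytic functions of those of $g_J$. The map from $V$ to the ratios of $V_J$ is a submersion and factors through this function, which is therefore a local diffeomorphism. ∎

The next lemma gives a consequence of flexibility that does not involve the rival. For a set $U$ of indices, let $\delta(U)$ be the dimension of the family

$$\{(DP^{-1}VP^{-\mathsf T}D)_{UU}:\ D\text{ invertible diagonal},\ V\text{ positive diagonal}\}.$$

Define $\delta^*(U)$ in the same way from $P^{\mathsf T}VP$.

**Lemma A.2.** *If $(P,P')$ is flexible, then $\delta(U)\le2|U|-1$ and $\delta^*(U)\le2|U|-1$ for every nonempty $U$.*

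*Proof.* By duality it suffices to treat $\delta$. With $W$ ranging over all diagonal matrices, put

$$L=\{P^{-1}WP^{-\mathsf T}\},\qquad L'_g=\{D_g^{-1}P'^{-1}WP'^{-\mathsf T}D_g^{-1}\}.$$

By Proposition 1, $L\cap L'_g$ is spanned by $S(g)=P^{-1}V(g)P^{-\mathsf T}$. Hence $L+L'_g$ has dimension $2n-1$. Let $\varphi(U)$ be the dimension of its restriction to $U\times U$. Shrink the cone so that all these dimensions, and the zero pattern of $S(g)$, are constant.

Differentiate the relation $D_gS(g)D_g\in L'_{(1,\dots,1)}$ with respect to $g$. This shows that $\Gamma S(g)+S(g)\Gamma\in L+L'_g$ for every diagonal $\Gamma$. Thus $L+L'_g$ contains the image of the differential of $(D,V)\mapsto DP^{-1}VP^{-\mathsf T}D$ at $(I,V(g))$. The multiples of the vectors $V(g)$ fill an open set, so $\delta(U)\le\varphi(U)$.

We claim that

$$\varphi(U\cup\{a\})\ge\varphi(U)+2\qquad\text{if }a\notin U\text{ and }S_{ab}\ne0\text{ for some }b\in U. \tag{A.2}$$

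Let $D_t$ multiply coordinate $a$ by $t$, and put $g^t=D_tg$. For $t$ near one, the matrix

$$D_tS(g^t)D_t-S(g^t)$$

belongs to $L+L'_g$ and vanishes on $U\times U$. Its entries at $(a,b)$ and $(a,a)$ are $(t-1)S_{ab}(g^t)$ and $(t^2-1)S_{aa}(g^t)$.

If (A.2) fails, these pairs of entries are all proportional. The nonzero function $r=S_{ab}/S_{aa}$ then satisfies

$$r(g^t)=\frac{1+t}{2}\,r(g)$$

for every $g$ and all $t$ near one. Applying this twice gives $(1+t^2)/2=(1+t)^2/4$, which is false for $t\ne1$. This proves (A.2).

The matrix $S(g)$ is connected, because $P^{-1}$ is. Starting from $U$, we can therefore add all remaining indices one at a time using (A.2). This gives $2n-1\ge\varphi(U)+2(n-|U|)$. ∎

**Lemma A.3.** *Let $P$ be the identity minus a generic weight matrix on a connected graph with $n\ge2$ nodes. Suppose that $(P,P')$ is flexible for some $P'$. Then the graph is a directed cycle, or its skeleton is a path and it contains no subgraph $a\leftrightarrow b\leftrightarrow c$.*

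*Proof.* The case $n=2$ is trivial.

**The case $n\ge4$.** The numbers $\delta$ and $\delta^*$ are maximal ranks of Jacobians. Their values at generic weights are therefore at least their values at special weights, including weights equal to zero.

We use one consequence repeatedly. Suppose that a row of $P$ is nonzero on all of a triple $U$, and that three other rows can be matched to the columns $U$ through nonzero entries. Then

$$\delta^*(U)=6. \tag{A.3}$$

Indeed, rescaling rows does not change $\delta^*$, so the diagonal entries of $P$ may also be treated as free. Set all entries to zero except the six just described. The family then contains the matrices $ww^{\mathsf T}+W$, where $w\in\mathbb R^3$ has nonzero entries and $W$ is positive diagonal. These fill an open set. By Lemma A.2, the situation in (A.3) cannot occur.

*No node has three neighbors.* Let $v$ have neighbors $a,b,c$. Keep one arc between $v$ and each of them, and set all other weights to zero.

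- If all three arcs enter $v$, apply (A.3) to $\{a,b,c\}$.
- If only the arcs from $a$ and $b$ enter $v$, apply (A.3) to $\{a,b,v\}$.
- If at most one arc enters $v$, the correlations among $a,b,c$ are $r_ar_b$, $r_ar_c$, $r_br_c$, where $r_a,r_b,r_c$ are their correlations with $v$. These vary freely with $V$, so $\delta(\{a,b,c\})=6$.

Each case contradicts Lemma A.2. The skeleton is therefore a path or a cycle.

*A cycle must be a directed cycle.* Otherwise some node $v$ has two children. Keep these two arcs and one arc on each other skeleton edge. Let $U$ consist of all nodes except $v$. The covariance on $U$ is

$$(I-B_U)^{-1}\Omega\,(I-B_U)^{-\mathsf T},$$

where $B_U$ is the weight matrix of an oriented path. The matrix $\Omega$ is diagonal except for one symmetric pair of entries, which joins the ends of the path. These ends are not adjacent in the path, since $n\ge4$.

Varying $D$ and $V$ lets the $|U|-1$ path weights and the $|U|+1$ free entries of $\Omega$ fill an open set. As in [20], the differential of this polynomial parametrization at $(0,I)$ is $dB_U+dB_U^{\mathsf T}+d\Omega$, which is injective. So $\delta(U)=2|U|$, a contradiction.

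*A path contains no $a\leftrightarrow b\leftrightarrow c$.* If it does, we may assume that $c$ has a further neighbor $d$. If $c\to d$, then row $b$ is nonzero on $\{a,b,c\}$, and rows $a,c,d$ match the columns $a,b,c$. If $d\to c$, then row $c$ is nonzero on $\{b,c,d\}$, and rows $a,b,d$ match the columns $b,c,d$. In both cases (A.3) applies.

**The case $n=3$.** We use the classical geometry of six points on a conic; see [21]. Regard the rows of $P$ and of $P'D_g$ as points of the projective plane. By Proposition 1 for the dual pair, their six outer products satisfy exactly one linear relation, and all its coefficients are nonzero. Hence the points lie on a conic, and any five of them determine it. No four are collinear, since four collinear points have dependent outer products.

We may equivalently use the rows of $PD_g^{-1}$ and $P'$. In either description, if varying $g_a$ moves exactly one point, that point travels along a line through $e_a$. The conic stays fixed, so it contains this line.

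*There is no childless node $s$ with two parents.* If there is, varying $g_s$ moves only row $s$ of $PD_g^{-1}$, along a line $\ell$ through $e_s$. By genericity, $\ell$ contains neither of the other two rows. It turns about $e_s$ when the other coordinates of $g$ vary. For generic $g$, it therefore contains no row of $P'$ except possibly $e_s$. At least four points then lie on the second line of the conic, a contradiction.

*There is no parentless node $s$ with two children.* Apply the same argument to the dual pair. Column $s$ of $P^{-\mathsf T}$ is nonzero only in row $s$, and that row has no zero entry. The other two rows avoid $\ell$, because the relevant $2\times2$ minors are nonzero multiples of the two weights leaving $s$.

These two exclusions cover every graph whose skeleton is a triangle and which is not strongly connected. It remains to show that a strongly connected graph must be a directed cycle.

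In that case $P^{-1}$ has no zero entry. For generic $g$, neither $T=P'D_gP^{-1}$ nor $T^{-1}$ has one. Thus no three of the six points are collinear, and the conic contains no line.

The $6\times6$ determinant of the outer products vanishes identically in $g$. Expand it along the three rows that come from $P'$. Its coefficient of $g_a^4$ is a product of two minors. One uses the positions $aa,ab,ac$, and is a nonzero multiple of $\prod_kP'_{ka}$. The other uses the positions $bb,bc,cc$. It is a Vandermonde determinant, and is a nonzero multiple of $\prod_k(P^{-1})_{ak}$. The term free of $g_a$ has the same form with $P$ and $P'$ exchanged. Therefore

$$\prod_kP'_{ka}\prod_k(P^{-1})_{ak}=0,\qquad\prod_kP_{ka}\prod_k(P'^{-1})_{ak}=0. \tag{A.4}$$

By the first equation, every column of $P'$ has a zero. The matrix $P'$ is connected, because $L'_g$ contains the connected matrix $S(g)$. So varying $g_a$ moves at least one row of $P'D_g$, and hence at least two. It follows that every column of $P'$ has exactly two nonzero entries and that no row is a multiple of a coordinate vector. The zeros of $P'$ thus lie one in each row and column, and every cofactor of $P'$ is nonzero.

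The second equation in (A.4) now gives a zero in every column of $P$. Each node has only one child, so the graph is a directed cycle. ∎

**Lemma A.4.** *Assume (A1)–(A3). Let $M'$ be admissible, and let $\mathcal V(M')$ have nonempty interior. After one rescaling of the columns of $M'$, its row $k$ is proportional to row $k$ of $M$ for every anchored $k$.*

*Proof.* Apply Lemma A.1, and consider a block $J$ with $|J|\ge2$. Suppose that $i\in J$ has a child $k\in J$. On $A_i$, rows $i$ and $k$ of $M$ are both nonzero multiples of $f_i$. For generic weights, no $2\times2$ submatrix of $M$ with four nonzero entries is singular. Hence $f_i=e_i$.

Two facts follow. The arcs of $G$ between different sets $A_i$ are exactly the arcs of the induced graph $G[J]$. Also, a node of $J$ with a child in $J$ has no parent outside $J$.

Take a strong component of $G[J]$ that receives no arc from the rest of $G[J]$. Each of its nodes has a child in $J$. By Lemma A.3, either $G[J]$ is a directed cycle, or its skeleton is a path and this component is a single node or a two-cycle. By the two facts, the component is a loose source of $G$, and in the second case all edges of the path are bridges of $G$. So no node of $J$ is anchored.

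Every anchored $k$ therefore forms a block by itself. Then $f_k$ is row $k$ of $M$, and some row of $M'$ is proportional to it. We must show that this row had index $k$ before the rows were permuted.

By Lemma A.1(1), any matching of $M$ or $M'$ sends exactly one row of a block $J$ into each $A_i$. By Lemma A.1(2), such a matching amounts to a matching of $F$ together with a matching of each $P$, or of each $P'$. These choices are independent, and their weights multiply. By (A2), the diagonal is thus the unique heaviest matching of $F$. Every heaviest matching of $M'$ consequently assigns column $k$ to the row proportional to $f_k$. The original diagonal of $M'$ is such a matching. ∎

Genericity was used only for finitely many minors and Jacobian ranks, indexed by subsets of the nodes. These define the exceptional set in (A3), which does not depend on $M'$.

The last lemma passes to finitely many subjects by a parameter count of the kind used in [22].

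**Lemma A.5.** *Let $m>(p-1)^2$. The tuples $(V_1,\dots,V_m)$ with the following property form a null set. There are invertible matrices $M_1,\dots,M_m$, all obtained from one matrix $Z$ by setting entries to zero, such that $V_i\in\mathcal V(M_i)$ and $\mathcal V(M_i)$ has empty interior for every $i$.*

*Proof.* Rescale the rows and columns of $Z$ so that its entries along a spanning forest of its bipartite graph equal one. At most $(p-1)^2$ free entries remain, and there are finitely many choices of forest and zero patterns. Each $\mathcal V(M_i)$ is semialgebraic of dimension at most $p-1$. The tuples therefore form a semialgebraic set of dimension at most $(p-1)^2+m(p-1)<mp$. ∎

*Proof of Theorem 2(a).* By (A4), the tuple of input powers almost surely avoids the null set of Lemma A.5. For any explanation $B'$, take $M_i=I-B'$ for all $i$. Then $\mathcal V(I-B')$ must have nonempty interior. Lemma A.4 and the unit diagonals give (3). ∎

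*Proof of Theorem 3.* (a) If $e$ is absent from $G$, the true tuple $\Sigma$ belongs to $\mathcal N_e$. Conditioning on the second halves gives

$$\mathbb E\,W_e\le\mathbb E\,[\mathcal L(\tilde\Sigma)/\mathcal L(\Sigma)]=1 .$$

Every reported arc satisfies $1/R\le qW_e/|E_{\rm test}|$. Sum over the absent arcs and take expectations.

(b) Fix input powers outside the null set of Lemma A.5, and a true arc $e$ pointing to an anchored node. We first show that $\Sigma$ is not in the closure of $\mathcal N_e$.

Otherwise there are semialgebraic curves $M'(t)$, $H'_i(t)$, $V'_i(t)$, with $M'(t)$ admissible and omitting $e$, such that

$$Q_i(t)=V_i'(t)^{-1/2}M'(t)H'_i(t)^{-1}\quad\text{satisfies}\quad Q_i(t)^{\mathsf T}Q_i(t)\to\Sigma_i^{-1}\quad(t\downarrow0).$$

Each $Q_i(t)$ is bounded and semialgebraic, so it has a limit $Q_i$. This limit is invertible and admissible, omits $e$, and satisfies $V_i\in\mathcal V(Q_i)$. By Lemma A.4, $\mathcal V(Q_i)$ has empty interior.

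Let $Z$ consist of the leading Puiseux coefficients of the entries of $M'(t)$. Each $Q_i$ is obtained from $Z$ by setting some entries to zero and rescaling rows and columns. This contradicts the choice of the input powers.

Now let $\hat\Sigma_i$ be the second-moment matrices of the first halves, and let $\mathrm{KL}$ denote the divergence between centered Gaussian laws. Then

$$\frac1N\log W_e=\inf_{\Sigma'\in\mathcal N_e}\sum_i\mathrm{KL}(\hat\Sigma_i\,\|\,\Sigma'_i)-\sum_i\mathrm{KL}(\hat\Sigma_i\,\|\,\tilde\Sigma_i).$$

Both $\hat\Sigma$ and $\tilde\Sigma$ converge in probability to $\Sigma$, so the last sum tends to zero. A small divergence forces $\Sigma_i'$ to be close to $\hat\Sigma_i$. With probability tending to one, the infimum therefore exceeds a positive constant. Hence $W_e\ge|E_{\rm test}|/q$ with probability tending to one, and every such arc is reported. ∎

## B. Loose Sources

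*Proof of Theorem 2(b).* In each case we construct one rival matrix that serves for all subjects. Only the gains and input powers depend on the subject.

**A source of type (L1).** Let $a\to b$ be the bridge, with weight $\beta$. Row $a$ of $M$ is $e_a$. Row $b$ is $f-\beta e_a$, where $f$ is supported on the side of the bridge that contains $b$. Replace these rows by $e_a-f$ and $f$.

Multiply all signals on the side containing $a$ by

$$\lambda=\frac{\beta^2V_a+V_b}{\beta V_a}.$$

The two new residuals are $\lambda\varepsilon_a-(\beta\varepsilon_a+\varepsilon_b)$ and $\beta\varepsilon_a+\varepsilon_b$, which are uncorrelated. Every other residual is a multiple of its own input. No cycle has been created, and the arc $a\to b$ has disappeared.

**A source of type (L2).** Deleting the arcs of the cycle leaves one component for each of its nodes. Whenever we rescale a cycle node, we rescale its whole component. The equations outside the cycle are then unaffected, so it suffices to treat the cycle alone.

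If $n=2$, the two signals almost surely have nonzero covariance. Rescale $x_1$ so that the regression coefficient of $x_2$ on $x_1$ is one. The single arc $1\to2$, with weight one, is then an explanation.

If $n\ge3$, we use a second factorization of the precision matrix. Directed cycles are already known not to be globally identifiable from one covariance matrix [23]. After a fixed change of units, the equations are $x_j=x_{j-1}+\varepsilon_j$ for $1\le j\le n$. Here $x_0=\rho x_n$, and $\rho$ is the cycle gain. Put

$$R_0=\frac{\rho^2}{1-\rho^2}\sum_{j=1}^nV_j,\qquad R_j=R_{j-1}+V_j,\qquad z_j=\frac{x_j}{R_j}.$$

Direct expansion gives

$$\frac{(x_j-x_{j-1})^2}{V_j}=\frac{R_jR_{j-1}}{V_j}(z_{j-1}-z_j)^2+\frac{x_j^2}{R_j}-\frac{x_{j-1}^2}{R_{j-1}}. \tag{B.1}$$

Since $R_0=\rho^2R_n$, the last two terms cancel when we sum over $j$, and $z_0=z_n/\rho$. The precision form is thus a positive combination of the squares of $z_{j-1}-z_j$, for $2\le j\le n$, and of $z_n-\rho z_1$. These are the residuals of the reversed cycle, whose weights do not depend on $V$. It has gain $\rho$ and contains none of the original arcs. ∎
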